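# A Direct Proof of the Specification-aware Robustness Theorems for Symbolic Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider safety, reachability, persistence and recurrence controllers computed by the standard fixed-point algorithms on a finite abstraction of a discrete-time system. Ait Si, Girard and Saoud showed that these controllers remain correct under additive perturbations lying strictly below a margin obtained from the iterates of the algorithm. Their proof abstracts the perturbed system, shows for each specification that the algorithm returns the same controller, and then refines that controller. We give one direct proof for all four specifications. It combines a one-step inclusion with a classical rank argument on the concrete trajectories, and needs neither a second abstraction nor a cited correctness theorem. The bound is required only pointwise, only for inputs that the controller allows and, for recurrence, only with respect to the last pass of the algorithm. A scalar example shows that this can strictly enlarge the certified margin.

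## I. Introduction

Symbolic control replaces a continuous system by a finite abstraction, solves a game on the abstraction, and applies the resulting strategy through a quantizer [2], [3]. The guarantee covers the disturbances that were included in the model. In applications, one also wants to know how much unmodelled error the finished controller can absorb.

Several approaches to such errors exist. One builds prescribed margins into the abstraction [4]. Another adds transitions for occasional large disturbances and synthesizes controllers that survive as many of them as possible [5]. A third keeps the abstraction fixed and measures the slack in its simulation relation [6]. Ait Si, Girard and Saoud [1] obtain a margin that depends on the specification, by measuring the slack relative to the sets computed during synthesis. Their main results, Theorems 4–7 of [1], state that the nominal controller remains correct below this margin.

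Their proof passes through an abstraction of the perturbed system. It establishes that two predecessor operators agree on the computed sets, and deduces by four separate inductions that the two abstractions yield equal controllers. It then invokes the known correctness of symbolic synthesis on the second abstraction, and transfers the conclusion by an inclusion of behaviors. This raises a question: *can correctness under perturbation be read directly from the nominal computation?*

We show that it can. Give each state the index of the first layer of the computation that contains it. Below the margin, a perturbed successor belongs to every layer that contains all the nominal symbolic successors. The index therefore decreases at each step taken outside the target, and the four theorems follow by counting steps. The contributions are the following.

1. A single self-contained proof of Theorems 4–7 of [1], under a weaker hypothesis and with explicit bounds on the time spent outside the target.
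2. Short proofs of the predecessor threshold and the controller equivalence of [1], which the main proof no longer uses. The converse half of the threshold requires counting the exterior of the state space as a cell.

Rank arguments are classical in infinite games [7], [8], and we claim no novelty for the technique. The closest use that we know is by Majumdar, Render and Tabuada [9], who follow a rank function along disturbed runs and conclude that an enlarged target is reached. The margin and the index are taken from [1], where Propositions 3, 5 and 7 identify the relevant layers and Remark 2 describes the descent informally. Our observation is that this descent, applied to the perturbed concrete system, is already a complete proof.

**Table I.** Results in [1] replaced here by Lemma 1 and the proof of Theorem 1. Each row also relies in [1] on the correctness of the symbolic controller.

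| Specification | Main theorem in [1] | Intermediate results in [1] |
|---|---|---|
| Safety | Thm. 4 | Lemmas 1, 4; Thm. 2; Props. 1, 2 |
| Reachability | Thm. 5 | Lemmas 1, 4; Thm. 2; Props. 1, 4 |
| Persistence | Thm. 6 | Lemmas 1–4; Thm. 2; Props. 1, 6 |
| Recurrence | Thm. 7 | Lemmas 1, 4; Thm. 2; Props. 1, 8 |

Section II recalls the setting, Section III gives the one-step inclusion, and Section IV states the main theorem. Section V treats the perturbed abstraction and Section VI gives an example. Proofs are in the Appendix, and the main theorem needs only Appendices A and B.

## II. Preliminaries

**Notations:** $\mathcal B_r$ is the closed ball of radius $r$ about the origin of $\mathbb R^n$ in the infinity norm, with $\mathcal B_\infty=\mathbb R^n$. Closure and interior are written $\mathrm{cl}$ and $\mathrm{Int}$. The projection of a set $Z$ of state-input pairs onto the states is $\pi(Z)$. Time starts at $0$.

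### A. Control systems

Consider the system $x_{k+1}=f(x_k,u_k,d_k)$ with state set $X\subseteq\mathbb R^n$, input set $U$ and nonempty disturbance set $D$. Fix a finite set of inputs $U_d\subseteq U$. A perturbation map $\varepsilon:X\times U_d\to\mathbb R_{\ge0}$ defines the perturbed system $\Sigma_\varepsilon$, whose successor sets are
$$\Delta_\varepsilon(x,v)=f(x,v,D)+\mathcal B_{\varepsilon(x,v)}.$$

A controller is a set-valued map $\mathcal C:X\rightrightarrows U_d$, with domain $\mathrm{dom}(\mathcal C)=\{x\in X\mid \mathcal C(x)\ne\emptyset\}$. A closed-loop trajectory starts in $\mathrm{dom}(\mathcal C)$ and satisfies $x_{k+1}\in\Delta_\varepsilon(x_k,v_k)$ with $v_k\in\mathcal C(x_k)$. It is *maximal* if it is infinite or ends outside $\mathrm{dom}(\mathcal C)$, possibly outside $X$.

### B. Symbolic abstraction and margins

The finite set $X_d$ consists of the cells of a partition of $X$, together with $q_0=\mathbb R^n\setminus X$. For $x\in X$, let $Q(x)$ be the cell containing $x$. For $A\subseteq X_d$, let $Q^{-1}(A)=\{x\in X\mid Q(x)\in A\}$.

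For $q\neq q_0$ and $v\in U_d$, let $F(q,v)$ be the closure of a chosen over-approximation of $f(q,v,D)$. The symbolic transitions are
$$\Delta_d(q,v)=\{q'\in X_d\mid F(q,v)\cap\mathrm{cl}(q')\ne\emptyset\},\qquad \Delta_d(q_0,v)=X_d. \tag{1}$$
These sets are nonempty, so the predecessor operator
$$\mathrm{Pre}(Z)=\{(q,v)\in X_d\times U_d\mid\Delta_d(q,v)\subseteq\pi(Z)\}$$
satisfies $\mathrm{Pre}(\emptyset)=\emptyset$.

Let $L$ be a finite list of subsets of $X_d\times U_d$. For $q\ne q_0$, the margin of [1] is defined by
$$I(q,v,L)=\bigcap\{\pi(Z)\mid Z\in L,\ (q,v)\in\mathrm{Pre}(Z)\}, \tag{2}$$
$$\gamma(q,v,L)=\sup\big\{r\ge0\mid F(q,v)+\mathcal B_r\subseteq\mathrm{Int}\,Q^{-1}(I(q,v,L))\big\}. \tag{3}$$
An empty intersection is $X_d$, and $\sup\emptyset=0$.

## III. A General Result for Robustness Margins

We need only one property of the margin. It is a pointwise form of an inclusion that appears in the proof of [1, Thm. 2].

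**Lemma 1.** *Let $x\in X$, $q=Q(x)$ and $v\in U_d$ satisfy $\varepsilon(x,v)<\gamma(q,v,L)$. If $Z\in L$ and $(q,v)\in\mathrm{Pre}(Z)$, then*
$$\Delta_\varepsilon(x,v)\subseteq Q^{-1}(\pi(Z)).$$

Thus each one-step guarantee that the nominal abstraction gives about a set in $L$ holds for the perturbed concrete system.

## IV. Safety, Reachability, Persistence and Recurrence Controllers

Fix $X_T\subseteq X_d$, and set $T=Q^{-1}(X_T)$ and $W=X_T\times U_d$.

**Definition 1.** A controller is a *reachability* controller for $\Sigma_\varepsilon$ and $T$ if every maximal closed-loop trajectory visits $T$. It is a *safety*, *persistence* or *recurrence* controller if every such trajectory is infinite and lies in $T$ at all times, at all but finitely many times, or at infinitely many times, respectively.

### A. Fixed-point algorithms

We recall the algorithms used in [1]. Every iteration below is monotone on a finite lattice and runs until it becomes stationary. For each specification $\Phi$, we name the list $L_\Phi$ from which [1] computes the margin, and the *layers* $Z_0=\emptyset,Z_1,\dots,Z_m$ that define the controller.

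- **Safety.** Iterate $S\mapsto W\cap\mathrm{Pre}(S)$ from $X_d\times U_d$. The list $L_\Phi$ contains all iterates. Put $m=1$ and let $Z_1$ be the limit.
- **Reachability.** Iterate $S\mapsto W\cup\mathrm{Pre}(S)$ from $\emptyset$. The iterates are the layers, and they form $L_\Phi$.
- **Persistence.** Let $Z_i$ be the greatest fixed point of $S\mapsto\mathrm{Pre}(Z_{i-1})\cup(W\cap\mathrm{Pre}(S))$. The layers form $L_\Phi$.
- **Recurrence.** Set $Y_0=X_d\times U_d$. Pass $k$ iterates $S\mapsto\mathrm{Pre}(S)\cup(W\cap\mathrm{Pre}(Y_k))$ from $\emptyset$, and its limit is $Y_{k+1}$. Stop when $Y_{k+1}=Y_k$. The list $L_\Phi$ contains the iterates of all passes. The layers are the iterates of the last pass, so $Z_m=Y_k$.

In every case $L_\Phi$ contains $Z_1,\dots,Z_m$. The update rules and stopping tests say that, for $1\le i\le m$,
$$Z_i=\mathrm{Pre}(Z_{i-1})\cup(W\cap P_i),\qquad
P_i=\begin{cases}\mathrm{Pre}(Z_i)&\text{for safety and persistence},\\ \mathrm{Pre}(Z_m)&\text{for recurrence},\\ X_d\times U_d&\text{for reachability}.\end{cases} \tag{4}$$

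The *rank* of $x\in X$ is $V(x)=\min\{i\mid Q(x)\in\pi(Z_i)\}$. We put $V(x)=\infty$ if there is no such index or if $x\notin X$. The four refined controllers of [1] are all given by
$$\mathcal C(x)=\{v\in U_d\mid (Q(x),v)\in Z_{V(x)}\}, \tag{5}$$
with $\mathcal C(x)=\emptyset$ when $V(x)=\infty$.

### B. Robustness theorem

The next statement is our main result. Its proof uses nothing about the algorithms beyond (4), $Z_0=\emptyset$, and $m=1$ for safety.

**Theorem 1.** *Consider one of the four specifications, its layers, and the controller (5). Let $L$ be any finite list containing $Z_1,\dots,Z_m$. Suppose that*
$$\varepsilon(x,v)<\gamma(Q(x),v,L)\qquad\text{for all }x\in X\text{ and }v\in\mathcal C(x). \tag{6}$$
*For reachability, (6) is required only for $x\notin T$. Then every maximal closed-loop trajectory of $\Sigma_\varepsilon$ has the corresponding property:*

1. *Safety: it is infinite and stays in $T$.*
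2. *Reachability: it visits $T$ at some time $k\le m-1$.*
3. *Persistence: it is infinite and lies outside $T$ at no more than $m-1$ times.*
4. *Recurrence: it is infinite and visits $T$ at least once in any $m$ consecutive times.*

Taking $L=L_\Phi$ and noting that $x\in Q(x)$, we obtain the main results of [1].

**Corollary 1** ([1, Thms. 4–7]). *Let $\Phi$ be safety, reachability, persistence or recurrence. If*
$$\sup_{z\in Q(x)}\varepsilon(z,v)<\gamma(Q(x),v,L_\Phi)\qquad\text{for all }(x,v)\in X\times U_d,$$
*then $\mathcal C$ is a $\Phi$-controller for $\Sigma_\varepsilon$ and $T$.*

Theorem 1 places no condition on pairs that the controller never uses. It also allows $L$ to consist of the layers alone. Removing sets from $L$ can only enlarge (2), and hence (3), so the earlier passes of the recurrence algorithm may be discarded.

**Remark 1.** As defined in [1], $Q^{-1}(A)$ is a subset of $X$. One may instead count $q_0$ as an ordinary cell, replacing $Q^{-1}(A)$ in (3) by $\bigcup_{q\in A}q$. Call the resulting margin $\bar\gamma$. Then $\bar\gamma\ge\gamma$, with equality whenever $q_0\notin I(q,v,L)$.

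If $q_0\notin X_T$, Theorem 1 and Corollary 1 also hold with $\bar\gamma$. Indeed, if $i$ were the least index with $q_0\in\pi(Z_i)$, then (4) and (1) would give $X_d\subseteq\pi(Z_{i-1})$, a contradiction. By (4), every pair constrained by (6) lies in $\mathrm{Pre}(Z_i)$ for some $i\geq1$. Hence $q_0\notin I(q,v,L)$ at those pairs, and the two margins coincide there.

## V. Comparison with the Perturbed Abstraction

The intermediate results of [1] on the perturbed abstraction have independent interest, so we recover them here. Nothing in Section IV depends on them.

For $q\ne q_0$, set $\varepsilon_d(q,v)=\sup_{x\in q}\varepsilon(x,v)$. The perturbed abstraction $\Delta_{d,\varepsilon}$ is defined by (1) with $F(q,v)+\mathcal B_{\varepsilon_d(q,v)}$ in place of $F(q,v)$. Let $\mathrm{Pre}_\varepsilon$ be its predecessor operator.

**Proposition 1** (cf. [1, Thms. 2, 3]). *Let $L$ be a finite list of subsets of $X_d\times U_d$.*

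1. *If $\varepsilon_d(q,v)<\bar\gamma(q,v,L)$ for all pairs with $q\neq q_0$, then $\mathrm{Pre}_\varepsilon(Z)=\mathrm{Pre}(Z)$ for all $Z\in L$.*
2. *If $\varepsilon_d(q,v)>\bar\gamma(q,v,L)$ for one such pair, then $\mathrm{Pre}_\varepsilon(Z)\ne\mathrm{Pre}(Z)$ for some $Z\in L$.*

Since $\gamma\le\bar\gamma$, part 1 also holds with $\gamma$. Part 2 needs $\bar\gamma$ in general: for bounded $X$ and $L=\{X_d\times U_d\}$, the margin $\gamma$ is finite but the operators always agree on $L$. The proof of [1, Thm. 3] likewise treats the cells as a partition of $\mathbb R^n$.

**Proposition 2** ([1, Props. 2, 4, 6, 8]). *If the hypothesis of Proposition 1, part 1, holds with $L=L_\Phi$, then the algorithm for $\Phi$ returns the same controller on the nominal and perturbed abstractions.*

## VI. Numerical Example

Take $X=[0,6)$, $U_d=\{a,b\}$ and no modelled disturbance. Let $f$ be constant on each cell, as in the following table, and use exact reachable sets.

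| Cell | $q_1=[0,1)$ | $q_2=[1,2)$ | $q_3=[2,3)$ | $q_4=[3,5)$ | $q_5=[5,6)$ |
|---|---|---|---|---|---|
| $f$ under $a$ | 2.5 | 0.5 | 1.5 | 1.5 | 7 |
| $f$ under $b$ | 2.5 | 0.5 | 5.5 | 1.5 | 7 |

Consider recurrence with $X_T=\{q_1,q_5\}$. The nonempty iterates of the first pass cover
$$[0,1)\cup[5,6),\qquad [0,3)\cup[5,6),\qquad [0,6).$$
The cell $q_5$ is then discarded, and the iterates of each later pass cover
$$[0,1),\qquad [0,2),\qquad [0,5).$$
The controller has domain $[0,5)$ and allows only $a$ on $q_3$.

From $q_1$, the nominal successor is $2.5$. With the list $L_\Phi$, the intersection (2) covers $[0,3)$ and the margin is $0.5$. With the layers alone, it covers $[0,5)$ and the margin is $2.5$.

Theorem 1 therefore certifies every perturbation with $\varepsilon<2.5$ on $q_1$ and $\varepsilon<0.5$ on $q_2\cup q_3\cup q_4$. The bound on $q_1$ cannot be improved, since a perturbation of size $2.5$ can move the state to $5\notin\mathrm{dom}(\mathcal C)$.

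## VII. Conclusion

The four robustness theorems of [1] follow from one fact: below the margin, the rank from the nominal computation still decreases outside the target. Arguing directly on perturbed trajectories removes the second abstraction and the comparison of fixed points, and also weakens the hypothesis. A natural next step is to treat parity specifications in the same way, using progress measures as in [9].

## Appendix

### A. Proof of Lemma 1

Since $0\le\varepsilon(x,v)<\gamma(q,v,L)$, the set in (3) contains some $r>\varepsilon(x,v)$. Hence
$$\Delta_\varepsilon(x,v)\subseteq F(q,v)+\mathcal B_r\subseteq Q^{-1}(I(q,v,L))\subseteq Q^{-1}(\pi(Z)).$$
The last inclusion holds because $\pi(Z)$ is one of the sets intersected in (2). ∎

### B. Proof of Theorem 1

By (5), $\mathrm{dom}(\mathcal C)$ is the set where $V$ is finite. On this set $1\le V\le m$, because $Z_0=\emptyset$.

Consider a closed-loop step from $x$ to $x'$ under $v\in\mathcal C(x)$. For reachability, consider only steps with $x\notin T$. Put $q=Q(x)$ and $i=V(x)$. Then $(q,v)\in Z_i$, and (4) leaves two cases.

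- **(a)** $(q,v)\in\mathrm{Pre}(Z_{i-1})$. Then $i\ge2$, since $\mathrm{Pre}(\emptyset)=\emptyset$, so $Z_{i-1}\in L$. Lemma 1 gives $V(x')<V(x)$.
- **(b)** $(q,v)\in W\cap P_i$. Then $x\in T$, so the specification is not reachability. Lemma 1 gives $V(x')\le V(x)$ for safety and persistence, and $V(x')\le m$ for recurrence.

In both cases $x'\in\mathrm{dom}(\mathcal C)$. Hence a maximal trajectory is infinite or, for reachability, does not stop before visiting $T$.

Every step from outside $T$ falls under (a) and lowers $V$. As $1\le V\le m$, there cannot be $m$ such steps in a row, which proves parts 2 and 4. For safety and persistence $V$ never increases, so there are at most $m-1$ such steps in total. This proves part 3, and also part 1, where $m=1$. ∎

### C. Proof of Proposition 1

The two abstractions agree at $q_0$. Fix $(q,v)$ with $q\ne q_0$, and write $I=I(q,v,L)$. Since $\Delta_d\subseteq\Delta_{d,\varepsilon}$, we always have $\mathrm{Pre}_\varepsilon(Z)\subseteq\mathrm{Pre}(Z)$. By (2), the operators therefore agree at $(q,v)$ for all $Z\in L$ exactly when $\Delta_{d,\varepsilon}(q,v)\subseteq I$. By the definition of $\Delta_{d,\varepsilon}$, this means
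$$F(q,v)+\mathcal B_{\varepsilon_d(q,v)}\ \subseteq\ \mathbb R^n\setminus\bigcup_{q'\notin I}\mathrm{cl}(q')\ =\ \mathrm{Int}\bigcup_{q'\in I}q'.$$
The equality holds because the cells form a finite partition of $\mathbb R^n$. By the definition of $\bar\gamma$, the inclusion holds if $\varepsilon_d(q,v)<\bar\gamma(q,v,L)$ and fails if $\varepsilon_d(q,v)>\bar\gamma(q,v,L)$. ∎

### D. Proof of Proposition 2

This is the argument of [1] in condensed form. For safety, reachability and recurrence, the nominal run applies $\mathrm{Pre}$ only to members of $L_\Phi$ and to $X_d\times U_d$. The two operators agree on the former by Proposition 1, and both fix the latter. The two runs therefore coincide step by step.

For persistence, recall that the greatest fixed point of a monotone map $G$ on a power set contains every $S$ with $S\subseteq G(S)$ [10]. Suppose that both runs have produced $Z_{i-1}$. Let $Z_i$ and $Z_i'$ be their next layers, which are the greatest fixed points of the nominal map $G$ and the perturbed map $G_\varepsilon$.

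Since $Z_{i-1},Z_i\in L_\Phi$, Proposition 1 gives $G_\varepsilon(Z_i)=G(Z_i)=Z_i$, so $Z_i\subseteq Z_i'$. Conversely, $Z_i'=G_\varepsilon(Z_i')\subseteq G(Z_i')$, so $Z_i'\subseteq Z_i$. By induction the layers coincide, and hence so do the controllers. ∎
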